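\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S_+^n}
\newcommand{\bU}{\boldsymbol\Upsilon}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bM}{\mathbf M}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Feedback and Cost Formulas for Backward Linear Quadratic Control with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

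\noindent{\bf Abstract:}\quad We give a short proof of the theorem of Wang, Wang and Yan on linear quadratic control of a backward stochastic differential equation (BSDE) when the controller observes one of two independent Brownian motions. The assumptions are theirs: bounded deterministic coefficients, nonnegative weights, a uniformly positive control weight and a square integrable terminal state. One invertible change of variables solves the stochastic Hamiltonian system and gives the feedback law. One duality identity gives optimality and the optimal cost. The Riccati equations are solved by an elementary argument, and the equations with filtering are reduced to ordinary linear equations. No forward control problem, penalization limit or new contraction estimate is needed.

\vspace{2mm}
\noindent{\bf Keywords:}\quad Backward stochastic differential equation; linear quadratic control; partial information; Riccati equation; duality.

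\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10

\section{Introduction}

A BSDE asks for an adapted process that ends at a prescribed random variable. Linear equations of this kind arose as adjoint equations in the work of Bismut \cite{Bismut}, and Pardoux and Peng \cite{PP} proved well-posedness for Lipschitz generators. Controlling a BSDE means choosing how to reach a given random target, as one does in hedging a contingent claim.

Lim and Zhou \cite{LZ} solved the linear quadratic (LQ) problem for BSDEs under complete information. Li, Sun and Xiong \cite{LSX} added mean-field terms. Both papers obtain the main Riccati equation as a limit from forward LQ problems. Indefinite weights were treated by Sun, Wu and Xiong \cite{SWuX} and by Sun, Wen and Xiong \cite{SWenX}.

Under partial information, Huang, Wang and Xiong \cite{HWX} proved a maximum principle, and Huang, Wang and Zhang \cite{HWZ} obtained a feedback law in a restricted setting. Wang, Wang and Yan \cite{WWY} allowed both martingale integrands to enter the generator and the cost. Their main result, \cite[Theorem 4.2]{WWY}, expresses the optimal control and its cost through three Riccati equations, a BSDE with filtering and a stochastic differential equation (SDE) with filtering. Li, Yu and Yue \cite{LYY} later studied indefinite weights under partial information, again through forward problems and a limiting procedure.

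We prove all of \cite[Theorem 4.2]{WWY} under its original Assumptions $A1$ and $A2$, including the solvability of every equation in its statement. It is Theorem \ref{main} below. The proof is simpler than that of \cite{WWY} in four respects.

(i) We treat the two decoupling relations of \cite{WWY} as a single invertible change of variables. The solution of the Hamiltonian system is then given by an algebraic formula, already in feedback form. No auxiliary SDE for the adjoint process is solved, and the filter and the filtering error need no separate calculations.

(ii) We never substitute the optimal state into the quadratic cost. The identity that proves optimality expresses the optimal cost in terms of \emph{any} It\^o process with the right terminal value. A suitable choice of this process evaluates the cost in two lines.

(iii) The linear equations with filtering are triangular: each amounts to two ordinary linear equations, solved in turn. This replaces the contraction argument of \cite[Lemma 4.1]{WWY}. (That lemma also covers nonlinear generators, which the theorem does not need.)

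(iv) One short lemma on ordinary differential equations solves all three Riccati equations. The solvability results that \cite{WWY} imports from \cite{LZ,LSX}, and the limiting procedure behind them, are not used.

Several ingredients are borrowed. The auxiliary equations and the decoupling relations are those of \cite{WWY}, which builds on \cite{LZ,MY}. The optimality part of Theorem \ref{dual} is the usual convexity argument, as in \cite[Theorem 2.2]{WWY}. Using two Riccati solutions as coordinates goes back to the dichotomy transformation of deterministic control \cite{WK}. Splitting a process into a projection and a remainder is standard in mean-field control \cite{Yong,LSX}, and operator coefficients were studied systematically in \cite{WYY}. Positivity of Riccati solutions by variation of constants is classical \cite{Wonham,DE}.

Section 2 states the problem and proves the duality identity. Section 3 introduces the decoupling equations and solves the Riccati equations. Section 4 proves the main theorem. Section 5 gives a scalar example, and Section 6 concludes.

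\section{Preliminaries}

Fix $T>0$ and independent standard Brownian motions $W_1,W_2$ on a complete probability space. Let $\mathbb F=\{\mathcal F_t\}$ and $\mathbb G=\{\mathcal G_t\}$ be the augmented natural filtrations of $(W_1,W_2)$ and of $W_1$, respectively. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\Sp$ for the positive semidefinite ones, and $|\cdot|$ for the Euclidean norm of vectors and matrices. Let $\mathcal L^2_{\mathbb F}$ be the space of vector-valued, $\mathbb F$-progressively measurable, square integrable processes, with inner product
\[
\ip{\beta}{\gamma}=\E\int_0^T\langle\beta_t,\gamma_t\rangle\,dt ,
\]
and define $\mathcal L^2_{\mathbb G}$ likewise. For $\beta\in\mathcal L^2_{\mathbb F}$ put
\[
\wh\beta_t=\E[\beta_t\mid\mathcal G_t],\qquad \wt\beta=\beta-\wh\beta .
\]
Thus $\wh\beta$ is the orthogonal projection of $\beta$ on $\mathcal L^2_{\mathbb G}$. Time arguments are usually omitted, and sums over $i$ run over $i=1,2$.

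An \emph{It\^o process} will mean a process with deterministic initial value and differential
\begin{equation}\label{ito}
d\beta=a\,dt+c_1\,dW_1+c_2\,dW_2,\qquad a,c_1,c_2\in\mathcal L^2_{\mathbb F}.
\end{equation}
It satisfies $\E\sup_t|\beta_t|^2<\infty$, and it determines $a,c_1,c_2$ uniquely. Solutions of SDEs and BSDEs are always taken in this class, which is the usual square integrable one. In It\^o's formula for the inner product of two such processes, the stochastic integrals have mean zero.

Besides It\^o calculus, we use one standard fact from stochastic analysis \cite{PP,YZ}. In a Brownian filtration, a linear SDE or BSDE with bounded matrix coefficients, square integrable forcing terms and square integrable initial or terminal value has a unique solution. We call such equations \emph{ordinary}, to distinguish them from equations with filtering.

Let $\zeta$ be a square integrable, $\mathcal F_T$-measurable, $\R^n$-valued random variable. The admissible controls are the $\R^m$-valued $v\in\mathcal L^2_{\mathbb G}$. The state equation and the cost are
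\begin{gather}
dY=(AY+Bv+C_1Z_1+C_2Z_2)\,dt+Z_1\,dW_1+Z_2\,dW_2,\qquad Y_T=\zeta,\label{state}\\
J(v)=\frac12\Big[\langle GY_0,Y_0\rangle+\ip{HY}{Y}+\sum_i\ip{N_iZ_i}{Z_i}+\ip{Rv}{v}\Big].\label{cost}
\end{gather}
The following assumptions hold throughout.

\medskip
\noindent\textbf{Assumption $A1$:} $A,C_1,C_2:[0,T]\to\R^{n\times n}$ and $B:[0,T]\to\R^{n\times m}$ are deterministic, measurable and bounded.

\smallskip
\noindent\textbf{Assumption $A2$:} $G\in\Sp$. The functions $H,N_1,N_2:[0,T]\to\Sp$ and $R:[0,T]\to\mathbb S^m$ are deterministic, measurable and bounded, and $R\ge\delta I$ for some $\delta>0$.

\smallskip
\noindent\textbf{Problem BLQ.} Minimize $J$ over the admissible controls.

\medskip
The stochastic Hamiltonian system, for $(X,Y,Z_1,Z_2)$ and an admissible $v$, is
\begin{equation}\label{ham}
\left\{\begin{aligned}
&dY=(AY+Bv+C_1Z_1+C_2Z_2)\,dt+\sum_iZ_i\,dW_i,\\
&dX=-(A^\top X+HY)\,dt-\sum_i(C_i^\top X+N_iZ_i)\,dW_i,\\
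&Y_T=\zeta,\qquad X_0=-GY_0,\qquad Rv+B^\top\wh X=0 .
\end{aligned}\right.
\end{equation}
For It\^o processes $Y,y$ with diffusion coefficients $Z_i,z_i$, define the symmetric nonnegative form
\[
\mathcal Q(Y,y)=\langle GY_0,y_0\rangle+\ip{HY}{y}+\sum_i\ip{N_iZ_i}{z_i}.
\]

\begin{theorem}\label{dual}
Under Assumptions $A1$--$A2$, let $(X,Y,Z_1,Z_2,v)$ solve \eqref{ham}. Let $y$ be any It\^o process with $y_T=\zeta$, and define $f,z_1,z_2$ by
\[
dy=(Ay+f+C_1z_1+C_2z_2)\,dt+z_1\,dW_1+z_2\,dW_2 .
\]
Then
\begin{equation}\label{duality}
2J(v)=\mathcal Q(Y,y)-\ip{X}{f}.
\end{equation}
Moreover, $v$ is the unique optimal control, and \eqref{ham} has no other solution.
\end{theorem}

\begin{proof}
In It\^o's formula for $\langle X,y\rangle$, the terms containing $A,C_1,C_2$ cancel, leaving
\[
\mathcal Q(Y,y)-\ip{X}{f}=-\E\langle X_T,\zeta\rangle .
\]
So the left side does not depend on $y$. If $y=Y^u$ is the state of an admissible control $u$, then $f=Bu$ and
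\[
-\ip{X}{f}=-\ip{B^\top\wh X}{u}=\ip{Rv}{u}.
\]
The choice $u=v$ proves \eqref{duality}. For general $u$ we get $\mathcal Q(Y,Y^u)+\ip{Rv}{u}=2J(v)$, and hence
\[
2J(u)-2J(v)=\mathcal Q(Y^u-Y,Y^u-Y)+\ip{R(u-v)}{u-v}\ge\delta\ip{u-v}{u-v}.
\]
Thus $v$ is the unique minimizer. Finally, $v$ determines $(Y,Z_1,Z_2)$, and then $X$, through ordinary linear equations.
\end{proof}

\section{Decoupling the stochastic Hamiltonian system}

The filter of the It\^o process \eqref{ito} obeys the well-known rule
\begin{equation}\label{filter}
d\wh\beta=\wh a\,dt+\wh c_1\,dW_1,\qquad \wh\beta_0=\beta_0 .
\end{equation}
To check it, let $s\le r\le t$ and let $\xi$ be square integrable and $\mathcal F_s$-measurable. Independence of the Brownian increments gives $\E[\xi\mid\mathcal G_t]=\E[\xi\mid\mathcal G_s]$ and $\E[\xi(W_{2r}-W_{2s})\mid\mathcal G_t]=0$, while $W_{1r}-W_{1s}$ is $\mathcal G_t$-measurable. This proves the integrated form of \eqref{filter} for step integrands. The general case follows by continuity in $L^2$.

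We now absorb the filter into the coefficients. A \emph{pair} $\bP=[P',P'']$ consists of two bounded, measurable, deterministic $n\times n$ matrix functions. It acts on processes by
\[
\bP\beta=P'\wt\beta+P''\wh\beta=P'\beta+(P''-P')\wh\beta .
\]
A matrix function $P$ is identified with $[P,P]$. Deterministic matrices commute with the projection $\beta\mapsto\wh\beta$, so pairs are added, composed and inverted entry by entry. By orthogonality,
\begin{equation}\label{orth}
\ip{\bP\beta}{\gamma}=\ip{P'\wt\beta}{\wt\gamma}+\ip{P''\wh\beta}{\wh\gamma}.
\end{equation}
In particular, a pair with symmetric entries is self-adjoint. If the entries are Lipschitz in time and $\beta$ is given by \eqref{ito}, then \eqref{filter} shows that $\bP\beta$ is an It\^o process, with
\begin{equation}\label{product}
d(\bP\beta)=(\dot\bP\beta+\bP a)\,dt+\bP c_1\,dW_1+P'c_2\,dW_2 .
\end{equation}

With the abbreviations
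\[
K=(I+\Upsilon N_1)^{-1},\qquad M=BR^{-1}B^\top+C_1K\Upsilon C_1^\top ,
\]
the matrix equations of \cite{WWY}, understood for almost every $t$, are
\begin{align}
\dot\Upsilon&=A\Upsilon+\Upsilon A^\top+\Upsilon H\Upsilon-M, &\Upsilon_T&=0,\label{ups}\\
\dot\Gamma_1&=H-\Gamma_1A-A^\top\Gamma_1, &\Gamma_1(0)&=G,\label{g1}\\
\dot\Gamma_2&=H-\Gamma_2A-A^\top\Gamma_2-\Gamma_2M\Gamma_2, &\Gamma_2(0)&=G,\label{g2}\\
\dot\Sigma&=H-\Sigma(A+\Upsilon H)-(A+\Upsilon H)^\top\Sigma, &\Sigma_0&=G(I+\Upsilon_0G)^{-1}.\label{sig}
\end{align}
The inverses cause no difficulty. For $P,N\in\Sp$ we have $\det(I+PN)=\det(I+P^{1/2}NP^{1/2})\ge1$. By Cramer's rule, $(I+PN)^{-1}$ is therefore bounded and Lipschitz on bounded subsets of $\Sp\times\Sp$. Also,
\begin{equation}\label{inv}
0\le P^{1/2}(I+P^{1/2}NP^{1/2})^{-1}P^{1/2}=(I+PN)^{-1}P=P(I+NP)^{-1}\le P .
\end{equation}

\begin{lemma}\label{ric}
Under Assumptions $A1$--$A2$, each of \eqref{ups}--\eqref{sig} has a unique $\Sp$-valued solution on $[0,T]$, and this solution is Lipschitz.
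\end{lemma}

\begin{proof}
Consider the equation
\begin{equation}\label{gen}
\dot P=FP+PF^\top-PSP+Q(t,P),\qquad P_0\in\Sp ,
\end{equation}
where $F$ and $S\ge0$ are bounded and measurable. Assume that $Q:[0,T]\times\Sp\to\Sp$ is measurable in $t$, and is locally Lipschitz and of linear growth in $P$, uniformly in $t$.

Replace $Q(t,P)$ by $Q(t,P^+)$, where $P^+$ is the point of the closed convex cone $\Sp$ nearest to $P$. The map $P\mapsto P^+$ is Lipschitz, so the modified equation has a unique maximal solution in $\mathbb S^n$. If $\Phi$ is the transition matrix of $F-\frac12PS$ along this solution, then
\[
P_t=\Phi(t,0)P_0\Phi(t,0)^\top+\int_0^t\Phi(t,s)Q(s,P_s^+)\Phi(t,s)^\top ds\ \ge\ 0 .
\]
Hence $P=P^+$ solves \eqref{gen}. Since $PSP\ge0$ and $|P|\le\tr P$, we have $\frac{d}{dt}\tr P\le c(1+\tr P)$ for a constant $c$. By Gronwall's inequality $P$ is bounded, so it exists on all of $[0,T]$ and is Lipschitz. Any $\Sp$-valued solution of \eqref{gen} solves the modified equation, which gives uniqueness.

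After time reversal, \eqref{ups} has the form \eqref{gen} with $F=-A$, $S=H$ and
\[
Q=BR^{-1}B^\top+C_1(I+PN_1)^{-1}PC_1^\top .
\]
This $Q$ has the required properties by \eqref{inv} and the observation preceding it. So $\Upsilon$ exists, $M$ is bounded and nonnegative, and $\Sigma_0\in\Sp$. The other three equations are \eqref{gen} with $Q=H$ and with $(F,S)$ equal to $(-A^\top,0)$, $(-A^\top,M)$ and $(-(A+\Upsilon H)^\top,0)$, respectively.
\end{proof}

Introduce the pairs
\[
\bU=[0,\Upsilon],\qquad \bG=[\Gamma_1,\Gamma_2],\qquad \bM=[0,M],\qquad \bK=(I+\bU N_1)^{-1}=[I,K].
\]
The pairs $\bU$ and $\bK\bU$ are self-adjoint. The pair $I+\bG\bU=[I,I+\Gamma_2\Upsilon]$ has an inverse with Lipschitz entries. Equations \eqref{ups}--\eqref{g2} become
\[
\dot\bU=A\bU+\bU A^\top+\bU H\bU-\bM,\qquad
\dot\bG=H-\bG A-A^\top\bG-\bG\bM\bG ,
\]
with $\bU_T=0$ and $\bG_0=G$. Consequently, for any processes $X,Y\in\mathcal L^2_{\mathbb F}$,
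\begin{equation}\label{alg}
\begin{aligned}
(AY-\bM X)-\dot\bU X+\bU(A^\top X+HY)&=(A+\bU H)(Y-\bU X),\\
-(A^\top X+HY)+\dot\bG Y+\bG(AY-\bM X)&=-(A^\top+\bG\bM)(X+\bG Y).
\end{aligned}
\end{equation}
These identities suggest the new variables $\varphi=Y-\bU X$ and $\psi=-(X+\bG Y)$. We shall define $\varphi$ and $\psi$ by their own equations and recover $X$ and $Y$ from them.

The BSDE for $(\varphi,\eta_1,\eta_2)$ is
\begin{equation}\label{phi}
d\varphi=\big[(A+\bU H)\varphi+b\big]dt+\eta_1\,dW_1+\eta_2\,dW_2,\qquad \varphi_T=\zeta,
\end{equation}
where $b=C_1\bK\eta_1+C_2\eta_2$. The SDE for $\psi$ is
\begin{equation}\label{psi}
\begin{aligned}
d\psi={}&-\big[(A^\top+\bG\bM)\psi+\bG b\big]dt+\big[C_1^\top\bar X+(N_1-\bG)\bar Z\big]dW_1\\
&+\big[C_2^\top\bar X+(N_2-\Gamma_1)\eta_2\big]dW_2,\qquad \psi_0=0,
\end{aligned}
\end{equation}
where $\bar X$ and $\bar Z$ stand for the following affine functions of $\psi$:
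\begin{equation}\label{bar}
\bar X=-(I+\bG\bU)^{-1}(\bG\varphi+\psi),\qquad \bar Z=\bK(\eta_1-\bU C_1^\top\bar X).
\end{equation}

\begin{remark}
Equations \eqref{phi} and \eqref{psi} are exactly equations (3.5) and (3.9) of \cite{WWY}. To compare them, put $\chi=(I+\Gamma_2\Upsilon)^{-1}(\Gamma_2\wh\varphi+\wh\psi)$ and write out the pairs:
\begin{gather*}
\bU H\varphi=\Upsilon H\wh\varphi,\qquad b=C_1\wt\eta_1+C_1K\wh\eta_1+C_2\eta_2,\qquad \bG\bM\psi=\Gamma_2M\wh\psi,\\
\bG b=\Gamma_1(C_1\wt\eta_1+C_2\wt\eta_2)+\Gamma_2(C_1K\wh\eta_1+C_2\wh\eta_2),\qquad \bar X=-\Gamma_1\wt\varphi-\wt\psi-\chi,\\
(N_1-\bG)\bar Z=(N_1-\Gamma_1)\wt\eta_1+(N_1-\Gamma_2)K(\wh\eta_1+\Upsilon C_1^\top\chi).
\end{gather*}
\end{remark}

\section{Explicit representations of the optimal control and cost}

We begin with the solvability of linear equations whose coefficients are pairs.

\begin{lemma}\label{lin}
Let $\bP,\bQ_1,\bQ_2$ be pairs and let $f,g_1,g_2\in\mathcal L^2_{\mathbb F}$. Each of the following equations has a unique solution:
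\begin{align}
dy&=\Big(\bP y+\sum_i\bQ_iz_i+f\Big)dt+\sum_iz_i\,dW_i, & y_T&=\zeta,\label{linb}\\
d\beta&=(\bP\beta+f)\,dt+\sum_i(\bQ_i\beta+g_i)\,dW_i, & \beta_0&=0.\label{linf}
\end{align}
In particular, \eqref{phi} and then \eqref{psi} are uniquely solvable.
\end{lemma}

\begin{proof}
Let $(y^0,z^0)$ solve the ordinary BSDE obtained from \eqref{linb} by replacing each pair by its first entry. The term omitted from the generator,
\[
L(y,z)=(P''-P')\wh y+\sum_i(Q_i''-Q_i')\wh z_i ,
\]
is always $\mathbb G$-adapted. In the unknowns $p=y-y^0$ and $q_i=z_i-z_i^0$, equation \eqref{linb} reads
\[
dp=\Big(P'p+\sum_iQ_i'q_i+L(y,z)\Big)dt+\sum_iq_i\,dW_i,\qquad p_T=0 .
\]
Given a solution, regard $L(y,z)$ as a known forcing term. The resulting ordinary BSDE can be solved in $\mathbb G$ using $W_1$ alone. By uniqueness in $\mathbb F$, it follows that $(p,q_1)$ is $\mathbb G$-adapted and $q_2=0$. For unknowns with these two properties, the equation is equivalent to
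\[
dp=\big(P''p+Q_1''q_1+L(y^0,z^0)\big)dt+q_1\,dW_1,\qquad p_T=0 .
\]
This ordinary BSDE in $\mathbb G$ has exactly one solution, and therefore so does \eqref{linb}.

For \eqref{linf}, consider the triangular system of ordinary SDEs
\begin{align*}
dx&=(P''x+\wh f\,)\,dt+(Q_1''x+\wh g_1)\,dW_1, & x_0&=0,\\
d\beta&=\big[P'(\beta-x)+P''x+f\big]dt+\sum_i\big[Q_i'(\beta-x)+Q_i''x+g_i\big]dW_i, & \beta_0&=0 .
\end{align*}
If $\beta$ solves \eqref{linf}, then $(\wh\beta,\beta)$ solves this system by \eqref{filter}, which proves uniqueness. Conversely, let $(x,\beta)$ solve the system. By \eqref{filter}, $e=\wh\beta-x$ satisfies $de=P'e\,dt+Q_1'e\,dW_1$ and $e_0=0$. Hence $x=\wh\beta$, and $\beta$ solves \eqref{linf}.
\end{proof}

From now on, $(\varphi,\eta_1,\eta_2)$ and $\psi$ denote the solutions of \eqref{phi} and \eqref{psi}.

\begin{theorem}\label{rel}
Under Assumptions $A1$--$A2$, the unique solution of \eqref{ham} is
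\begin{equation}\label{sol}
X=\bar X,\qquad Y=\bU X+\varphi,\qquad Z_1=\bar Z,\qquad Z_2=\eta_2,\qquad v=-R^{-1}B^\top\wh X ,
\end{equation}
with $\bar X,\bar Z$ given by \eqref{bar}. It satisfies
\begin{equation}\label{change}
Y-\bU X=\varphi,\qquad X+\bG Y=-\psi .
\end{equation}
\end{theorem}

\begin{proof}
Define the processes by \eqref{sol}. The definitions give \eqref{change}, as well as
\[
Z_1+\bU(C_1^\top X+N_1Z_1)=\eta_1,\qquad Bv+C_1Z_1+C_2Z_2=b-\bM X .
\]
The first relation in \eqref{change} at time $T$ gives $Y_T=\zeta$, and the second at time $0$ gives $X_0=-GY_0$.

By \eqref{product}, $X$ and $Y$ are It\^o processes. We may therefore define errors $r_j,s_j\in\mathcal L^2_{\mathbb F}$, $j=0,1,2$, by
\begin{align*}
dY&=(AY-\bM X+b+r_0)\,dt+\sum_i(Z_i+r_i)\,dW_i,\\
dX&=(-A^\top X-HY+s_0)\,dt+\sum_i(-C_i^\top X-N_iZ_i+s_i)\,dW_i .
\end{align*}
System \eqref{ham} holds if these errors vanish. Differentiate \eqref{change} using \eqref{product}, and simplify the drifts using \eqref{alg}:
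\begin{align*}
d\varphi={}&\big[(A+\bU H)\varphi+b+(r_0-\bU s_0)\big]dt+\big[\eta_1+(r_1-\bU s_1)\big]dW_1+\big[\eta_2+r_2\big]dW_2,\\
-d\psi={}&\big[(A^\top+\bG\bM)\psi+\bG b+(s_0+\bG r_0)\big]dt\\
&+\big[-C_1^\top X-(N_1-\bG)Z_1+(s_1+\bG r_1)\big]dW_1\\
&+\big[-C_2^\top X-(N_2-\Gamma_1)\eta_2+(s_2+\Gamma_1r_2)\big]dW_2 .
\end{align*}
Comparison with \eqref{phi} and \eqref{psi} yields $r_2=s_2=0$ and
\[
r_j-\bU s_j=0,\qquad s_j+\bG r_j=0\qquad(j=0,1).
\]
Thus $(I+\bG\bU)s_j=0$, so $s_j=0$ and $r_j=0$. Uniqueness was proved in Theorem \ref{dual}.
\end{proof}

We can now prove the main theorem of \cite{WWY}.

\begin{theorem}\label{main}
Suppose that Assumptions $A1$--$A2$ hold and that $\zeta$ is square integrable and $\mathcal F_T$-measurable. Take $\Upsilon,\Gamma_1,\Gamma_2,\Sigma$ from \eqref{ups}--\eqref{sig}, $(\varphi,\eta_1,\eta_2)$ from \eqref{phi}, and $\psi$ from \eqref{psi}. Then the closed-loop equation
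\begin{equation}\label{closed}
\left\{\begin{aligned}
dY&=\big[AY+BR^{-1}B^\top(\Gamma_2\wh Y+\wh\psi)+C_1Z_1+C_2Z_2\big]dt+Z_1\,dW_1+Z_2\,dW_2,\\
Y_T&=\zeta
\end{aligned}\right.
\end{equation}
has exactly one solution $(Y,Z_1,Z_2)$. Together with
\begin{equation}\label{feedback}
X=-\Gamma_1(Y-\wh Y)-\Gamma_2\wh Y-\psi,\qquad v=R^{-1}B^\top(\Gamma_2\wh Y+\wh\psi),
\end{equation}
it solves \eqref{ham}, and $v$ is the unique optimal control of Problem BLQ. With $\wh\zeta=\E[\zeta\mid\mathcal G_T]$ and $K=(I+\Upsilon N_1)^{-1}$, the optimal cost is
\begin{equation}\label{value}
\begin{aligned}
J(v)={}&\frac12\E\langle\Sigma_T\wh\zeta,\wh\zeta\rangle
+\frac12\E\int_0^T\Big[\langle H\varphi,\varphi\rangle-\langle H\wh\varphi,\wh\varphi\rangle+\langle(N_1K-\Sigma)\wh\eta_1,\wh\eta_1\rangle\Big]dt\\
&+\frac12\E\int_0^T\Big[\langle N_1(\eta_1-\wh\eta_1),\eta_1-\wh\eta_1\rangle+\langle N_2\eta_2,\eta_2\rangle\Big]dt\\
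&-\E\int_0^T\big\langle\wh\varphi,\Sigma(C_1K\wh\eta_1+C_2\wh\eta_2)\big\rangle\,dt .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Take the solution \eqref{sol} of \eqref{ham}. The relation $X+\bG Y=-\psi$ is the first formula in \eqref{feedback}. Its projection is $-\wh X=\Gamma_2\wh Y+\wh\psi$, which gives the second. Hence $(Y,Z_1,Z_2)$ solves \eqref{closed}. There is no other solution, by Lemma \ref{lin} with $\bP=[A,\,A+BR^{-1}B^\top\Gamma_2]$. By Theorem \ref{dual}, $v$ is the unique optimal control.

To find the cost, take $y=\varphi$ in \eqref{duality}. Since $\bK-I=-\bK\bU N_1$, the corresponding forcing term is $f=\bU H\varphi-C_1\bK\bU N_1\eta_1$. Also $Y_0=\varphi_0-\Upsilon_0GY_0$, so $GY_0=\Sigma_0\varphi_0$. As $\bU$ and $\bK\bU$ are self-adjoint, \eqref{duality} becomes
\begin{equation}\label{short}
\begin{aligned}
2J(v)&=\langle GY_0,\varphi_0\rangle+\ip{H(Y-\bU X)}{\varphi}+\ip{N_1(Z_1+\bK\bU C_1^\top X)}{\eta_1}+\ip{N_2Z_2}{\eta_2}\\
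&=\langle\Sigma_0\varphi_0,\varphi_0\rangle+\ip{H\varphi}{\varphi}+\ip{N_1\bK\eta_1}{\eta_1}+\ip{N_2\eta_2}{\eta_2}.
\end{aligned}
\end{equation}
It remains to rewrite two of these terms. By \eqref{orth},
\[
\ip{N_1\bK\eta_1}{\eta_1}=\ip{N_1\wt\eta_1}{\wt\eta_1}+\ip{N_1K\wh\eta_1}{\wh\eta_1}.
\]
By \eqref{filter}, $d\wh\varphi=[(A+\Upsilon H)\wh\varphi+\wh b\,]\,dt+\wh\eta_1\,dW_1$, where $\wh b=C_1K\wh\eta_1+C_2\wh\eta_2$. As in \cite{WWY}, It\^o's formula for $\langle\Sigma\wh\varphi,\wh\varphi\rangle$ and \eqref{sig} give
\[
\langle\Sigma_0\varphi_0,\varphi_0\rangle=\E\langle\Sigma_T\wh\zeta,\wh\zeta\rangle-\ip{H\wh\varphi}{\wh\varphi}-\ip{\Sigma\wh\eta_1}{\wh\eta_1}-2\ip{\wh\varphi}{\Sigma\wh b\,}.
\]
Inserting these two expressions into \eqref{short} proves \eqref{value}.
\end{proof}

\section{One-dimensional case}

Formula \eqref{short} is convenient in examples, because the only matrix equation it requires is \eqref{ups}. Let $n=m=1$, $A=C_1=C_2=H=0$ and $B=R=1$. Let $G,N_1,N_2\ge0$ be constants, and take $\zeta=a+W_{1T}(1+W_{2T})$ with $a\in\R$. Then
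\[
\Upsilon_t=T-t,\qquad K_t=\frac1{1+N_1(T-t)},\qquad \varphi=a+W_1(1+W_2),
\]
so that $\wh\eta_1=1$, $\wt\eta_1=W_2$ and $\eta_2=W_1$. By Theorem \ref{rel}, $\wh Z_1=K$, $v=-\wh X$ and $X_0=-Ga/(1+GT)$. Filtering the equation for $X$ gives $d\wh X=-N_1K\,dW_1$. Therefore
\[
v_t=\frac{Ga}{1+GT}+\int_0^t\frac{N_1\,dW_{1s}}{1+N_1(T-s)},\qquad
2J(v)=\frac{Ga^2}{1+GT}+\log(1+N_1T)+\frac{(N_1+N_2)T^2}{2}.
\]
The last term is the cost of $\wt Z_1=W_2$ and $Z_2=W_1$, which no admissible control can change.

\section{Conclusion}

Under Assumptions $A1$--$A2$, the theorem of Wang, Wang and Yan follows from the change of variables \eqref{change} and the duality identity \eqref{duality}. Deterministic coefficients are what allow pairs to be composed entry by entry. Nonnegative weights give convexity, global Riccati solutions and the invertibility of $I+\bG\bU$. Random coefficients, and the indefinite weights of \cite{LYY}, lie outside the theorem and are not treated here.

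\end{document}
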